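\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{cite}
\usepackage{hyperref}
\usepackage[noabbrev,capitalise]{cleveref}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{sp}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\allowdisplaybreaks

\title{Undecidability of the Optimal Span Decay Rate of Minimax Q-Learning: Switching System Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Finite-time bounds for constant step-size minimax Q-learning consist of a noise floor and a decaying transient. We determine how far the exponent of the transient can be improved for an individual alternating zero-sum Markov game, under uniform i.i.d.\ sampling and unit bounds on the rewards and the initial table. In normalized time, the known exponent is $1-\gamma$, where $\gamma$ is the discount factor. For bounds in a norm that cover all initial tables, it is optimal in every game, because of constant shifts that do not affect greedy policies. We therefore measure the error in the span seminorm. For games with rational data and at least two action pairs, the optimal exponents are exactly the numbers in $[1-\gamma,1]$ that are the limit inferior of a computable sequence of rationals. In particular, they can be uncomputable. Moreover, it is undecidable whether the exponent $1-\gamma$ can be improved at all, even under the promise that it is either optimal or improvable to a prescribed number close to $1$. The examples have a bounded number of states and two tied actions per player, and each has the same exponent for every admissible initial table.
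\end{abstract}

\section{Introduction}

Q-learning~\cite{watkins} estimates the optimal action values of an unknown Markov decision process from sampled transitions, and its worst-case finite-time behavior is now well understood~\cite{wainwright,li}. One line of analysis regards the greedy policy as the switching signal of a switching system~\cite{leehuhe}. This viewpoint makes instance-dependent tools from control theory available. For example, the joint spectral radius can certify a faster transient than the contraction factor of the Bellman operator does~\cite{leejsr,leesign}. It is natural to ask whether such tools can be refined until they give the true rate of each instance.

This paper studies that question for minimax Q-learning~\cite{littman} in alternating two-player zero-sum Markov games. For a constant step-size $\alpha$, Lee~\cite{lee} bounds the expected error by a noise floor of order $\sqrt\alpha$ plus transients governed by
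\[
\rho=1-\alpha d_{\min}(1-\gamma),
\]
where $d_{\min}$ is the smallest sampling probability. In the normalized time $\tau=\alpha d_{\min}k$, this corresponds to the decay exponent $1-\gamma$, whatever the transition probabilities are. Under uniform sampling, a constant shift of the Q-table decays with exactly this exponent, so no game admits a better exponent in a norm for all initial tables. However, a constant shift changes neither player's greedy policy. The remaining room for improvement lies in the error modulo constants, which is measured by the span seminorm. We denote by $\lambda^*({\cal G})$ the best exponent of a bound in this seminorm for a game $\cal G$.

\paragraph{Contributions}
We work under the assumptions of~\cite{lee} with uniform sampling. For every rational $\gamma\in(0,1)$, we prove the following.
\begin{enumerate}
\item \emph{All possible improvements are identified} (\cref{thm:classification}). As $\cal G$ ranges over the games with rational data and at least two action pairs, $\lambda^*({\cal G})$ ranges exactly over the numbers in $[1-\gamma,1]$ that are the limit inferior of a computable sequence of rationals. Thus, a single finite game can have an uncomputable optimal exponent.

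\item \emph{Whether any improvement is possible is undecidable} (\cref{thm:undecidable}). For each rational $\theta\in(0,1)$, no algorithm distinguishes games with $\lambda^*=1-\gamma$ from games with $\lambda^*=1-\gamma\theta$. For small $\theta$, this gap is almost the whole possible range. Consequently, every sound algorithmic method of certifying exponents fails to improve on $1-\gamma$ for some games whose true exponent is $1-\gamma\theta$ (\cref{cor:certificates}).
\end{enumerate}

In both constructions, each player has two actions, and the number of states is bounded by an absolute constant. The main difficulty is that the exponent must be the same for every initial table in the unit ball, although such a table is as large as the rewards. We therefore build a continuous switching system that runs a counter machine forever in spite of small decaying disturbances, and we start it from a quantity whose sign no admissible initial table can change.

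The results concern bounds that hold for all step-sizes, as in~\cite{lee}. They do not address the size of the noise floor. In our examples all actions are optimal, so the slow convergence is a property of the Q-estimates and causes no loss of return. We do not claim that two players are necessary, and we do not optimize the number of states.

\paragraph{Related works}
The closest positive results are the joint spectral radius bounds for standard Q-learning in~\cite{leejsr,leesign}, and the bounds for Q-value iteration in~\cite{leebeyond,leedeflated}, where the all-ones direction is projected out to obtain a faster rate. The role of this direction in Q-learning was also emphasized by Devraj and Meyn~\cite{devraj}. The joint spectral radius bounds allow arbitrary switching. Our results concern the switching that the algorithm itself generates, and show that no computable bound captures it exactly in Markov games.

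Undecidability is known for boundedness under arbitrary switching~\cite{bt,ctswitch} and for stability of saturated linear systems~\cite{bbkt}. These results do not apply directly, since the mean dynamics of minimax Q-learning is always monotone and contractive. Moreover, the joint spectral radius can be approximated to any accuracy~\cite{jungers}, whereas $\lambda^*$ cannot. For value iteration, Balaji et al.~\cite{balaji} proved EXPTIME-completeness of a finite-horizon problem, and Varonka and Watanabe~\cite{varonka} identified decidable cases of exact reachability. We are not aware of an earlier classification or undecidability result for the decay exponent of minimax Q-learning.

Several ideas are borrowed. Placing arbitrary dynamics transversally to the all-ones direction of a monotone system goes back to Smale~\cite{smale}. Alternating between two sets of registers to simulate a machine in continuous time is a device of Branicky~\cite{branicky}. Describing the values of a dynamical invariant by a computability condition follows Hochman and Meyerovitch~\cite{hochman}.

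\section{Preliminaries and problem formulation}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, $\one$ is the all-ones vector, $e_s$ is a standard basis vector, and $\mathrm i$ is the imaginary unit. The span seminorm is
\[
\spn(x):=\max_i x_i-\min_i x_i=2\min_{c\in\mathbb R}\|x-c\one\|.
\]
We write $\Sigma_2$ for the set of real numbers of the form $\liminf_i r_i$, where $(r_i)$ is a computable sequence of rationals~\cite{zheng}. We fix a standard enumeration of programs by $n=0,1,\ldots$.

\subsection{Two-player zero-sum Markov game and minimax Q-learning}
A game $\cal G$ consists of a finite state set $\cal S$, finite action sets $\cal A$ and $\cal B$, transition probabilities $P(s'|s,a,b)$, rewards $r(s,a,b,s')$, and a discount factor $\gamma\in(0,1)$. It is \emph{rational} if all these numbers are rational. We regard $P$ as a matrix with rows indexed by $(s,a,b)$, and denote the vector of expected rewards by $R$. The minimizing player observes the action of the maximizing player, so the Bellman operator is
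\[
FQ:=R+\gamma P\val(Q),\qquad \val(Q)(s):=\max_{a\in\cal A}\min_{b\in\cal B}Q(s,a,b).
\]
It is a $\gamma$-contraction in the maximum norm, with fixed point $Q^*$. At iteration $k$, minimax Q-learning draws $(s_k,a_k,b_k)$ and $s_k'\sim P(\cdot|s_k,a_k,b_k)$, and changes one entry of the table:
\begin{align}
Q_{k+1}(s_k,a_k,b_k)=(1-\alpha)Q_k(s_k,a_k,b_k)+\alpha\{r(s_k,a_k,b_k,s_k')+\gamma\val(Q_k)(s_k')\}.\label{eq:algorithm}
\end{align}

\begin{assumption}
The samples are i.i.d., and each triple $(s,a,b)$ has probability $d:=1/|{\cal S}\times{\cal A}\times{\cal B}|$. The step-size $\alpha\in(0,1)$ is constant, the rewards lie in $[-1,1]$, and $\|Q_0\|\le1$.
\end{assumption}

This assumption is in force throughout. A table with $\|Q_0\|\le1$ is called \emph{admissible}.

\begin{definition}[Optimal decay exponent]
The number $\lambda^*({\cal G})$ is the supremum of all $\lambda\ge0$ for which there is a constant $C$ such that
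\begin{align}
{\mathbb E}[\spn(Q_k-Q^*)]\le C\sqrt\alpha+Ce^{-\lambda\alpha dk}\label{eq:bound}
\end{align}
for all $\alpha\in(0,1)$, all $k\ge0$, and all admissible $Q_0$. The number $\lambda^*({\cal G},Q_0)$ is defined in the same way for one fixed $Q_0$.
\end{definition}

The constant $C$ may depend arbitrarily on the game. Hence, an upper bound on $\lambda^*$ cannot be circumvented by a larger prefactor.

\subsection{Switching system}
A \emph{max-min system} on ${\mathbb R}^M$ with a continuous disturbance $p$ is a system
\begin{align}
\dot\xi=f(\xi)+p(t),\qquad f_s(\xi)=\max_{a\in\{1,2\}}\min_{b\in\{1,2\}}\ell_{sab}^T\xi,\quad s=1,\ldots,M,\label{eq:maxmin}
\end{align}
with rational vectors $\ell_{sab}$. It is a linear switching system with state-feedback switching, and $f$ is Lipschitz and positively homogeneous. A component $f_s$ may be a linear form, the maximum of two linear forms, or the \emph{gate}
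\[
\psi(x,y):=\max\{0,\min\{x,y\}\}
\]
applied to two linear forms. Note that $\psi(x,y)=x$ if $0\le x\le y$, and $\psi(x,y)=0$ if either argument is nonpositive.

\subsection{Counter machine}
A \emph{counter machine} has counters $c_1,\ldots,c_m$ and finitely many instructions. On input $n$, an instruction $q$ acts as follows.
\begin{enumerate}
\item It emits a bit $o_q\in\{0,1\}$.
\item It adds a prescribed increment $\nu_{qj}\in\{-1,0,1,100^{-n}\}$ to each counter $c_j$.
\item It tests one counter $c_{j(q)}$. The next instruction is ${\rm next}_0(q)$ if $c_{j(q)}\le1/50$, and ${\rm next}_1(q)\neq{\rm next}_0(q)$ if $c_{j(q)}\ge1$.
\end{enumerate}
The run starts from an instruction $q_0$ with all counters zero, and its instructions are denoted by $q_0,q_1,\ldots$. It is \emph{legal} if the counters stay nonnegative and no tested value lies in $(1/50,1)$. Its \emph{output density} is
\[
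\beta:=\limsup_{k\to\infty}\frac1k\sum_{l<k}o_{q_l}.
\]
The input enters only through a small increment. This convention will make our robustness margins independent of $n$. The following programming lemma is proved in Appendix~\ref{app:machines}.

\begin{lemma}\label{lem:machines}
There are counter machines ${\cal M}_1$ and ${\cal M}_2$ with the following properties.
\begin{enumerate}
\item If program $n$ computes an infinite sequence of rationals $r_i\in[0,1]$, then the run of ${\cal M}_1$ on input $n$ is legal and has output density $\limsup_i r_i$.
\item Every run of ${\cal M}_2$ is legal. If program $n$ does not halt, then the run on input $n$ emits only zeros. Otherwise, it eventually repeats a single instruction, different from $q_0$, that emits one.
\end{enumerate}
\end{lemma}

\section{Decay exponents via continuous-time switching system model}

In this section, we express $\lambda^*$ through the mean dynamics of~\eqref{eq:algorithm},
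\begin{align}
\frac{d}{d\tau}\bar Q=F\bar Q-\bar Q,\qquad \bar Q(0)=Q_0,\qquad \Delta(\tau):=\bar Q(\tau)-Q^*.\label{eq:flow}
\end{align}
By variation of constants and Gr\"onwall's inequality, the distance between two solutions shrinks at least by the factor $e^{-(1-\gamma)\tau}$ in time $\tau$. Moreover, adding $ce^{-(1-\gamma)\tau}\one$ to a solution gives another solution. These two facts imply
\begin{align}
\spn(\Delta(\tau'))\le e^{-(1-\gamma)(\tau'-\tau)}\spn(\Delta(\tau)),\qquad \tau'\ge\tau.\label{eq:span-contraction}
\end{align}
The algorithm follows~\eqref{eq:flow} uniformly in time. The proof uses a standard noise-filtering argument~\cite{tsitsiklis,wainwright} and is given in Appendix~\ref{app:tracking}.

\begin{lemma}\label{lem:tracking}
For all $k\ge0$, we have ${\mathbb E}[\|Q_k-\bar Q(\alpha dk)\|]\le6(1-\gamma)^{-2}\sqrt{\alpha/d}$.
\end{lemma}

\begin{proposition}\label{prop:exponent}
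Let $\Omega(\tau):=\max_{\|Q_0\|\le1}\spn(\Delta(\tau))$. Then,
\[
\lambda^*({\cal G})=\liminf_{\tau\to\infty}\frac{-\ln\Omega(\tau)}{\tau},\qquad
\lambda^*({\cal G},Q_0)=\liminf_{\tau\to\infty}\frac{-\ln\spn(\Delta(\tau))}{\tau}.
\]
If the span in~\eqref{eq:bound} is replaced by a norm, then the optimal exponent over all admissible $Q_0$ is $1-\gamma$ in every game.
\end{proposition}
\begin{proof}
If $\spn(\Delta(\tau))\le Ce^{-\lambda\tau}$ for all $\tau$, then \cref{lem:tracking} gives~\eqref{eq:bound} with a larger constant. Conversely, assume~\eqref{eq:bound}, fix $\tau>0$, set $\alpha=\tau/(dk)$, and let $k\to\infty$. \Cref{lem:tracking} gives $\spn(\Delta(\tau))\le Ce^{-\lambda\tau}$. This proves both formulas.

The same argument applies to a norm. The exponent is then at least $1-\gamma$ by contraction. It is at most $1-\gamma$ because the solutions starting from $\one$ and $-\one$ differ by $2e^{-(1-\gamma)\tau}\one$.
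\end{proof}

\begin{proposition}\label{prop:necessary}
If $\cal G$ is rational and $|{\cal A}\times{\cal B}|\ge2$, then $\lambda^*({\cal G})\in[1-\gamma,1]\cap\Sigma_2$.
\end{proposition}
\begin{proof}
The lower bound follows from~\eqref{eq:span-contraction}. Since $P$ has more rows than columns, there is $y\neq0$ with $y^TP=0$. Then, $y^T\one=y^TP\one=0$, and hence $|y^T\Delta|\le\|y\|_1\spn(\Delta)$. From
\[
\frac{d}{d\tau}\Delta=-\Delta+\gamma P\{\val(\bar Q)-\val(Q^*)\},
\]
we get $y^T\Delta(\tau)=e^{-\tau}y^T\Delta(0)$. Some admissible $Q_0$ has $y^T\Delta(0)\neq0$. Therefore, $\Omega(\tau)\ge ce^{-\tau}$ with $c>0$, and $\lambda^*\le1$.

By~\eqref{eq:span-contraction}, $\Omega$ is nonincreasing, so the limit inferior in \cref{prop:exponent} can be taken over integers. For an integer $i$, the number $\Omega(i)$ can be computed to any accuracy: approximate $Q^*$ by value iteration, and apply Euler's method to~\eqref{eq:flow} on a grid of initial tables. Since $\Omega(i)>0$, we can compute a rational within $1/i$ of $-\ln\Omega(i)/i$. Thus, $\lambda^*\in\Sigma_2$.
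\end{proof}

The rest of the paper shows that there is no other restriction on $\lambda^*$.

\section{Counter machine as a switching system}

\subsection{Construction}
Fix a counter machine, and put $c_0:=0$, $\nu_{q0}:=0$, $\sigma_{qj}:=o_q-\nu_{qj}\in[-1,2]$, and $K:=10^6$. The state $z=(u,v,x,y)$ consists of an oscillator $(u_j,v_j)$ for each $j=0,\ldots,m$ and two flags $x_i,y_i$ for each instruction $i$. Oscillator $0$ is a clock, and the amplitude of oscillator $j$ relative to the clock will be close to $e^{-\pi c_j}$. Define the system $\dot z=g(z)$ by
\begin{align}
\dot u_j&=v_j+\sum_q\sigma_{qj}^2\psi(v_j,x_q),\qquad
\dot v_j=-u_j+2\sum_q\sigma_{qj}\psi(v_j,x_q),\label{eq:osc}\\
\dot y_i&=-y_i+K\{2\psi(v_0,x_i)-\psi(v_0,v_0)\},\label{eq:y}\\
\dot x_i&=-x_i+K\sum_q\kappa_{qi}\{2\psi(-v_{j(q)},y_q)-\psi(-v_0,y_q)\}-\frac K2\psi(-v_0,-v_0),\label{eq:x}
\end{align}
where $\kappa_{qi}=1$ if $i={\rm next}_0(q)$, $\kappa_{qi}=-1$ if $i={\rm next}_1(q)$, and $\kappa_{qi}=0$ otherwise. While the $v_j$ are positive, the flags $x$ execute an instruction and are copied to $y$. While they are negative, the flags $y$ perform the test and write the next instruction to $x$. The terms $\sigma_{qj}^2$ ensure that an instruction changes the amplitude of an oscillator without changing its phase.

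Let $L_0$ be a Lipschitz constant of $g$ valid for all inputs $n$. Fix a rational $\eta\in(0,1/100]$ such that
\begin{align}
(2+L_0K)e^{2\pi L_0}\eta\le1.\label{eq:eta}
\end{align}

\begin{definition}\label{def:encode}
A state $z$ \emph{encodes} the configuration $(q,c)$ with amplitude $A>0$ if the following conditions hold.
\begin{enumerate}
\item For every $j$, we have $u_j+\mathrm iv_j=-A_je^{\mathrm i\varphi_j}$, where $A_j>0$, $A_0=A$, $|\ln(A_j/A)+\pi c_j|\le\eta$, and $\varphi_j\in[0,\eta]$.
\item For every $i$, we have $0.1KA\le|x_i|\le KA$ and $|y_i|\le KA$, and $x_i>0$ if and only if $i=q$.
\end{enumerate}
\end{definition}

\begin{lemma}[One instruction]\label{lem:period}
Let $(q,c)$ be a configuration of a legal run, and let $q'$ be the next instruction. Suppose that $\dot z=g(z)$ and that $z(0)$ encodes $(q,c)$ with amplitude $A$. With $A':=e^{\pi o_q}A$, we have
\begin{enumerate}
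\item $(u_j,v_j)(2\pi)=e^{\pi\sigma_{qj}}(u_j,v_j)(0)$ for all $j$;
\item $0.14KA'\le|x_i(2\pi)|\le0.91KA'$ and $|y_i(2\pi)|\le0.91KA'$ for all $i$, and $x_i(2\pi)>0$ if and only if $i=q'$;
\item $x_i(t)\le-99A$ for all $t\in[0,2\pi]$ and $i\notin\{q,q'\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first assume that all $\varphi_j$ are zero. Since solutions are unique, it suffices to exhibit one.

\emph{First half-period.} On $[0,\pi]$, with $\sigma=\sigma_{qj}$, take
\begin{align}
u_j=A_je^{\sigma t}(\sigma\sin t-\cos t),\qquad v_j=A_je^{\sigma t}\sin t,\qquad x(t)=e^{-t}x(0).\label{eq:first-half}
\end{align}
Then, $0\le v_j\le600A$ and $|x_i|\ge4000A$. Hence, $\psi(v_j,x_i)$ equals $v_j$ for $i=q$ and zero otherwise, and all gates in~\eqref{eq:x} vanish. Equation~\eqref{eq:osc} becomes $\dot u_j=(1+\sigma^2)v_j$, $\dot v_j=-u_j+2\sigma v_j$, which~\eqref{eq:first-half} satisfies. Equation~\eqref{eq:y} becomes $\dot y_i=-y_i\pm Kv_0$, with the plus sign only for $i=q$. We have
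\[
\int_0^\pi e^{t-\pi}v_0(t)\,dt=
\begin{cases}(1+e^{-\pi})A'/2,&o_q=0,\\ (1+e^{-2\pi})A'/5,&o_q=1,\end{cases}
\]
and $e^{-\pi}|y_i(0)|\le0.044KA'$. Thus, $0.15KA'\le|y_i(\pi)|\le0.58KA'$, and only $y_q(\pi)$ is positive.

\emph{Second half-period.} Let $A_j':=e^{\pi\sigma_{qj}}A_j$, and let $c'$ be the updated counters. Then, $|\ln(A_j'/A')+\pi c_j'|\le\eta$. On $[\pi,2\pi]$, take
\[
u_j=-A_j'\cos t,\qquad v_j=A_j'\sin t,\qquad y(t)=e^{\pi-t}y(\pi).
\]
Here $0\le-v_j\le2A'$ and $|y_i|\ge6000A'$. The gates in~\eqref{eq:osc} and~\eqref{eq:y} vanish, so these equations hold. Moreover, $\psi(-v_j,y_i)$ equals $-v_j$ for $i=q$ and zero otherwise. Therefore,
\[
\dot x_i=-x_i+K(\kappa_{qi}\omega-1/2)A'|\sin t|,\qquad \omega:=2A'_{j(q)}/A'-1.
\]
If $c'_{j(q)}\le1/50$, then $\omega\in[0.8,1.2]$. If $c'_{j(q)}\ge1$, then $\omega\in[-1,-0.8]$. In both cases, $\kappa_{qi}\omega-1/2$ lies in $[0.3,0.7]$ for $i=q'$ and in $[-1.7,-0.5]$ otherwise. Integration gives
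\[
x_i(2\pi)=e^{-2\pi}x_i(0)+K(\kappa_{qi}\omega-1/2)A'(1+e^{-\pi})/2.
\]
Hence, $0.15KA'\le|x_i(2\pi)|\le0.9KA'$, with the claimed signs. For $i\notin\{q,q'\}$, the forcing is nonpositive, so $x_i(t)\le e^{-2\pi}x_i(0)\le-100A$ on $[0,2\pi]$.

\emph{General phases.} Replacing all $\varphi_j$ by zero changes $z(0)$ by at most $2\eta A$. By Gr\"onwall's inequality, it changes the solution on $[0,2\pi]$ by at most $2e^{2\pi L_0}\eta A\le A$. This proves statements 2 and 3.

The speed of either solution is at most $L_0Ke^{2\pi L_0}A$. By~\eqref{eq:eta}, the flags $x_i$ of the actual solution therefore keep their signs and satisfy $|x_i|\ge3999A$ on $[0,\pi+\eta]$. Now regard these flags as given inputs to~\eqref{eq:osc}. Oscillator $j$ rotates freely on $[0,\varphi_j]$, where $v_j\le0$. It follows~\eqref{eq:first-half}, delayed by $\varphi_j$, on $[\varphi_j,\varphi_j+\pi]$. It then rotates freely until time $2\pi$. This proves statement 1.
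\end{proof}

\subsection{Simulation under disturbances}
Let $z^0$ be the rational state with $(u_j,v_j)=(-1,-\eta/2)$ for all $j$, $y=0$, $x_{q_0}=K/2$, and $x_i=-K/2$ for $i\neq q_0$. For a legal run, define the nondecreasing sequence
\[
\bar A_k:=\exp\Big(\pi\sum_{l<k}o_{q_l}\Big).
\]

\begin{proposition}\label{prop:simulation}
There are constants $\delta,C_0>0$, depending on the machine but not on $n$, with the following property. Suppose that the run is legal and
\[
\dot z=g(z)+p(t),\qquad \|z(0)-z^0\|\le\delta,\qquad \int_0^\infty e^t\|p(t)\|\,dt\le\delta.
\]
Then, for all $k\ge0$ and $t\in[2\pi k,2\pi(k+1)]$,
\[
\|z(2\pi k)\|\ge\bar A_k,\qquad \|z(t)\|\le C_0\bar A_k,\qquad x_i(t)\le-\bar A_k\quad\text{for } i\notin\{q_k,q_{k+1}\}.
\]
\end{proposition}
\begin{proof}
Let $c(k)$ be the counters before instruction $q_k$ is executed, and define
\[
\zeta_{jk}:=-\frac{u_j(2\pi k)+\mathrm iv_j(2\pi k)}{\bar A_ke^{-\pi c_j(k)}}.
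\]
The denominator is at least $e^{-\pi k}$, and it is multiplied by $e^{\pi\sigma_{q_kj}}$ in step $k$. Put $C:=2+2e^{2\pi L_0+\pi}/(1-e^{-\pi})$. Choose $\delta$ so small that $e^{2\pi L_0}\delta\le1/2$ and
\begin{align}
|\zeta-(1+\mathrm i\eta/2)|\le C\delta\quad\Longrightarrow\quad \arg\zeta\in[0,\eta],\quad \big|\ln|\zeta|\big|\le\eta/2.\label{eq:disc}
\end{align}

We show by induction that $z(2\pi k)$ encodes $(q_k,c(k))$ with an amplitude within a factor $e^{\eta/2}$ of $\bar A_k$. This holds for $k=0$, since $|\zeta_{j0}-(1+\mathrm i\eta/2)|\le2\delta$. Suppose that it holds up to $k$. For $l\le k$, compare $z$ on $[2\pi l,2\pi(l+1)]$ with the undisturbed solution through $z(2\pi l)$. By Gr\"onwall's inequality, their distance is at most
\begin{align}
e^{2\pi L_0}e^{-2\pi l}\delta\le1/2.\label{eq:one-period-error}
\end{align}
Statement 1 of \cref{lem:period} then gives
\[
|\zeta_{j,l+1}-\zeta_{jl}|\le2e^{2\pi L_0+\pi}e^{-\pi l}\delta.
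\]
Summing over $l$ shows that~\eqref{eq:disc} applies to every $\zeta_{j,k+1}$. This yields the first condition of \cref{def:encode} and the claim about the amplitude. The new amplitude is within a factor $e^\eta$ of the undisturbed amplitude $A'$. Hence, statement 2 of \cref{lem:period} and~\eqref{eq:one-period-error} yield the second condition, which closes the induction.

The lower bound on $\|z(2\pi k)\|$ follows from the size of the flags. The upper bound follows from $\|z(2\pi k)\|\le2K\bar A_k$ and Gr\"onwall's inequality. The bound on $x_i$ follows from statement 3 of \cref{lem:period} and~\eqref{eq:one-period-error}.
\end{proof}

\section{Switching system as a Markov game}

\subsection{Realization of a max-min system}
Consider~\eqref{eq:maxmin} with $M\ge2$ and $\|\ell_{sab}\|_1\le L$ for an integer $L\ge1$. Let $\gamma,\theta\in(0,1)$ and $\varepsilon>0$ be rational, with
\begin{align}
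6(M+1)L\varepsilon\le\min\{\theta,1-\theta\}.\label{eq:epsilon}
\end{align}
We define a game with ${\cal S}=\{0,\ldots,M\}$ and ${\cal A}={\cal B}=\{1,2\}$. Put $\ell_{0ab}:=0$ and
\begin{align}
P(\cdot|s,a,b):=\theta e_s+(1-\theta)e_0+\varepsilon\sum_{j=1}^M(L+[\ell_{sab}]_j)(e_j-e_0).\label{eq:kernel}
\end{align}
By~\eqref{eq:epsilon}, this is a probability vector. Define
\[
V_0:=-\frac{(1-\gamma\theta)(2+\gamma\theta)}{2(1-\gamma)},\qquad V_1=V_2:=V_0+2+\gamma\theta,\qquad V_s:=V_0\quad(s\ge3),
\]
and $r(s,a,b,s'):=V_s-\gamma(PV)(s,a,b)$. Substituting~\eqref{eq:kernel} and using~\eqref{eq:epsilon}, we obtain
\[
|r|\le(1-\gamma\theta)(1+\gamma\theta/2)+3\gamma\varepsilon(M+1)L\le1.
\]
The Bellman equation gives $Q^*(s,a,b)=V_s$, and therefore
\begin{align}
\frac{d}{d\tau}\Delta=-\Delta+\gamma P\val(\Delta).\label{eq:error-flow}
\end{align}
Since $V_1-V_0>2$, the initial errors at states $1$ and $2$ lie below those at state $0$ for every admissible table. This sign will start the machine.

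\begin{proposition}\label{prop:realization}
Let $t:=\gamma\varepsilon\tau$ and $C_1:=30(M+1)L/(\theta(1-\theta))$. For every admissible $Q_0$, there are a solution $\xi(t)$ of~\eqref{eq:maxmin}, with some disturbance $p$, and a number $c$ such that the following statements hold.
\begin{enumerate}
\item $\|\xi(0)\|\le5/\theta$, $\xi_1(0)\le-\gamma$, and $\xi_2(0)\le-\gamma$.
\item $\int_0^\infty e^t\|p(t)\|\,dt\le60\sqrt{L\varepsilon/\theta^3}$.
\item With $\tilde\Delta(\tau):=\Delta(\tau)-ce^{-(1-\gamma)\tau}\one$ and $\xi_0:=0$, we have, for all $s$ and $\tau$,
\begin{align}
\big|e^{(1-\gamma\theta)\tau}\val(\tilde\Delta(\tau))(s)-\theta\xi_s(t)\big|\le C_1\varepsilon(1+\|\xi(t)\|).\label{eq:readout}
\end{align}
The same bound holds with any entry $\tilde\Delta(\tau)(s,a,b)$ in place of $\val(\tilde\Delta(\tau))(s)$, after adding $2$ to the right-hand side.
\end{enumerate}
\end{proposition}
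\begin{proof}
Subtracting a multiple of $e^{-(1-\gamma)\tau}\one$ preserves~\eqref{eq:error-flow} and only changes $c$. We may thus assume that $\val(\Delta(0))(0)=0$. Put $J:=\Delta(0)$ and $\bar J_s:=\val(J)(s)$. The choice of $V$ gives $\|J\|\le5$ and $\bar J_1,\bar J_2\le-\gamma\theta$.

By~\eqref{eq:error-flow}, we have $\Delta=e^{-\tau}J+PX$, where $X(0)=0$ and $dX/d\tau=-X+\gamma\val(\Delta)$. Define
\[
\chi_s(t):=e^{(1-\gamma\theta)\tau}(X_s-X_0),\qquad \chi:=(\chi_1,\ldots,\chi_M),\qquad E(t):=e^{-\theta t/\varepsilon}=e^{-\gamma\theta\tau}.
\]
Then,~\eqref{eq:kernel} gives
\begin{align}
e^{(1-\gamma\theta)\tau}\{\Delta(s,a,b)-X_0\}=\theta\chi_s+\varepsilon L\one^T\chi+\varepsilon\ell_{sab}^T\chi+EJ(s,a,b).\label{eq:entries}
\end{align}
Taking the max-min in~\eqref{eq:entries} and substituting it into the equation for $X$ yields
\begin{align}
\frac{d\chi_s}{dt}&=\max_a\min_b\{\ell_{sab}^T\chi+\varepsilon^{-1}EJ(s,a,b)\},\label{eq:chi}\\
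\frac{d}{dt}\{e^{(1-\gamma)\tau}X_0\}&=Le^{-(1-\theta)t/\varepsilon}\one^T\chi.\label{eq:offset}
\end{align}
Since $\int_0^\infty\varepsilon^{-1}E\,dt=1/\theta$, Gr\"onwall's inequality implies
\begin{align}
\|\chi(t')\|\le e^{L(t'-t)}(\|\chi(t)\|+5/\theta),\qquad t'\ge t.\label{eq:chi-growth}
\end{align}

Set $\xi_s:=\chi_s+E\bar J_s/\theta$ and $p:=\dot\xi-f(\xi)$. Statement 1 follows from $\chi(0)=0$. We bound $p_s=\dot\chi_s-\varepsilon^{-1}E\bar J_s-f_s(\xi)$ in two ways. First,~\eqref{eq:chi} gives $|\dot\chi_s-\varepsilon^{-1}E\bar J_s|\le L\|\chi\|$, and so
\[
\|p\|\le L\|\chi\|+L\|\xi\|\le15Le^{Lt}/\theta.
\]
Second,~\eqref{eq:chi} gives $|\dot\chi_s-f_s(\chi)|\le5E/\varepsilon$, and so
\[
\|p\|\le10E/\varepsilon+L\|\xi-\chi\|\le15E/\varepsilon.
\]
By~\eqref{eq:epsilon}, we have $\theta/\varepsilon\ge2L+4$. The geometric mean of the two bounds therefore gives
\[
e^t\|p(t)\|\le15\sqrt{L/(\theta\varepsilon)}\,e^{-\theta t/(4\varepsilon)}.
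\]
Integrating proves statement 2.

Finally,~\eqref{eq:offset},~\eqref{eq:chi-growth}, and $L\le(1-\theta)/(2\varepsilon)$ show that $e^{(1-\gamma)\tau}X_0$ has a limit $c$, and that
\[
e^{(1-\gamma\theta)\tau}|X_0-ce^{-(1-\gamma)\tau}|
\le LM\int_t^\infty e^{-(1-\theta)(t'-t)/\varepsilon}\|\chi(t')\|\,dt'
\le\frac{2LM\varepsilon}{1-\theta}\Big(\|\chi(t)\|+\frac5\theta\Big).
\]
The max-min of the right-hand side of~\eqref{eq:entries} is within $\varepsilon(M+1)L\|\chi\|$ of $\theta\chi_s+E\bar J_s=\theta\xi_s$. Adding these two errors and using $\|\chi\|\le\|\xi\|+5/\theta$ gives~\eqref{eq:readout}. For a single entry, the additional error is $E|J(s,a,b)-\bar J_s|\le2$.
\end{proof}

\subsection{Realization of a counter machine}
Fix a counter machine, a rational $\gamma$, and an interval $[\theta_-,\theta_+]\subset(0,1)$. Write~\eqref{eq:osc}--\eqref{eq:x} as
\[
g(z)=G_1z+G_2\Psi(z),
\]
where $\Psi(z)$ lists all the gates. Only $G_2$ depends on $n$, and $\|G_2\|\le\bar G$ for a constant $\bar G$. Choose an integer $\Lambda\ge5(1+\bar G)/(\gamma\theta_-\delta)$, with $\delta$ from \cref{prop:simulation}. For $\xi=(\xi_1,\xi_2,\xi',\xi'')$, define $f=(f_1,f_2,f',f'')$ by
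\begin{align}
z(\xi):=\xi'+G_2\xi''-\Lambda\xi_1z^0,\qquad f_1:=0,\qquad f':=G_1z(\xi),\qquad f'':=\Psi(z(\xi)).\label{eq:split}
\end{align}
The component $f_2$ does not influence the other coordinates. It will be chosen later in the form~\eqref{eq:maxmin}, with coefficients bounded independently of $n$. Each remaining component is a linear form or a single gate. Thus, $f$ defines a max-min system whose dimension $M$ depends only on the machine, and we can fix $L$ independently of $n$. Consider the associated game~\eqref{eq:kernel}.

\begin{lemma}\label{lem:start}
There are $\varepsilon_0,C_2>0$ with the following property. Let $\theta\in[\theta_-,\theta_+]$ and $\varepsilon\in(0,\varepsilon_0]$ be rational, let the run on input $n$ be legal, and let $Q_0$ be admissible. Then,~\eqref{eq:epsilon} holds, and the solution in \cref{prop:realization} satisfies the following.
\begin{enumerate}
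\item $\int_0^\infty\|p\|\,dt\le\gamma/4$, and $\xi_1(t)\le-3\gamma/4$ for all $t$.
\item With $\mu:=-\Lambda\xi_1(0)\in[\gamma\Lambda,5\Lambda/\theta_-]$, the conclusions of \cref{prop:simulation} hold for $z(\xi(t))/\mu$.
\item For $t\in[2\pi k,2\pi(k+1)]$, all coordinates other than $\xi_2$ have absolute value at most $C_2(1+t)\bar A_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cref{prop:realization}, $\int e^t\|p\|\,dt$ tends to zero with $\varepsilon$, uniformly in $\theta$, $n$, and $Q_0$. Together with $f_1=0$, this gives statement 1. By positive homogeneity, $\hat z:=z(\xi)/\mu$ satisfies
\[
\|\dot{\hat z}-g(\hat z)\|\le\frac{1+\bar G+\Lambda\|z^0\|}{\gamma\Lambda}\|p\|,\qquad
\|\hat z(0)-z^0\|=\frac{\|\xi'(0)+G_2\xi''(0)\|}{\mu}\le\delta.
\]
Hence, \cref{prop:simulation} applies when $\varepsilon_0$ is small. Statement 3 follows by integrating $f'$ and $f''$, which are bounded by a constant times $\|z(\xi)\|\le\mu C_0\bar A_k$.
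\end{proof}

\section{Optimal decay exponents of minimax Q-learning}

\subsection{The set of optimal exponents}

\begin{theorem}\label{thm:classification}
There is an absolute constant $S_0$ such that, for every rational $\gamma\in(0,1)$ and every real $\lambda$, the following statements are equivalent.
\begin{enumerate}
\item $\lambda=\lambda^*({\cal G})$ for a rational game with discount factor $\gamma$ and $|{\cal A}\times{\cal B}|\ge2$.
\item $\lambda\in[1-\gamma,1]\cap\Sigma_2$.
\item There is a rational game with discount factor $\gamma$, $|{\cal S}|\le S_0$, and $|{\cal A}|=|{\cal B}|=2$ such that $\lambda^*({\cal G})=\lambda^*({\cal G},Q_0)=\lambda$ for every admissible $Q_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 3 implies statement 1, which implies statement 2 by \cref{prop:necessary}. It remains to derive statement 3 from statement 2.

Suppose first that $\lambda\in(1-\gamma,1)$, and put $\vartheta:=(1-\lambda)/\gamma\in(0,1)$. Apply~\eqref{eq:split} to ${\cal M}_1$, with $f_2:=0$ and $[\theta_-,\theta_+]:=[\vartheta/2,\vartheta]$. By \cref{lem:start}, $\|\xi(t)\|\ge3\gamma/4$. Comparing~\eqref{eq:readout} at each state with the same inequality at state $0$, and decreasing $\varepsilon_0$ if necessary, we obtain
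\[
\frac\theta2\|\xi(t)\|\le e^{(1-\gamma\theta)\tau}\spn(\Delta(\tau))\le C(1+\|\xi(t)\|).
\]
The upper bound uses the version of~\eqref{eq:readout} for single entries. Since $z(\xi)$ is linear in $\xi$, \cref{lem:start} also gives
\[
\|\xi(2\pi k)\|\ge C^{-1}\bar A_k,\qquad \|\xi(t)\|\le C(1+t)\bar A_k\quad\text{for }t\in[2\pi k,2\pi(k+1)].
\]
Here $C$ and $\varepsilon_0$ are independent of $n$ and $Q_0$. If the run has output density $\beta$, then $\limsup_k\ln\bar A_k/(2\pi k)=\beta/2$. Since $t=\gamma\varepsilon\tau$, \cref{prop:exponent} yields
\begin{align}
\lambda^*({\cal G})=\lambda^*({\cal G},Q_0)=1-\gamma\theta-\gamma\varepsilon\beta/2\label{eq:formula}
\end{align}
for every admissible $Q_0$.

We now choose the parameters. Fix a rational $\varepsilon\in(0,\min\{\varepsilon_0,\vartheta\}]$ and then a rational $\theta\in(\vartheta-\varepsilon/2,\vartheta)$. Since $\lambda\in\Sigma_2$, the number
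\[
2(\vartheta-\theta)/\varepsilon\in(0,1)
\]
is the limit superior of a computable sequence of rationals, which we may truncate to $[0,1]$. Let $n$ be a program for this sequence. There is no circularity, because $\varepsilon_0$ does not depend on $n$. By \cref{lem:machines}, the value of~\eqref{eq:formula} is $1-\gamma\vartheta=\lambda$.

For the endpoints, we use games in which the actions have no effect. In such a game, $\val(\Delta)$ obeys a linear equation, and differences between entries of the same state decay as $e^{-\tau}$. For $\lambda=1-\gamma$, take two absorbing states with rewards $1$ and $-1$. Their values differ by more than $2$, so the difference of their errors is a nonzero multiple of $e^{-(1-\gamma)\tau}$. For $\lambda=1$, take the chain $1\to2\to3\to3$ with rewards $1,1,-1$. Its transition matrix is nilpotent modulo constants, so $e^\tau\Delta(\tau)$ is a polynomial modulo constants, with coefficients bounded uniformly in $Q_0$. This polynomial is nonzero because $\spn(Q^*)=2+2\gamma>\spn(Q_0)$. This completes the proof.
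\end{proof}

For example, let $\cal H$ be the set of halting programs. The uncomputable number $1-\gamma+\gamma\sum_{n\in\cal H}2^{-n-1}$ is the limit of a nondecreasing computable sequence of rationals. It is therefore the optimal exponent of one finite rational game.

\subsection{Undecidability of any improvement}
In~\eqref{eq:formula}, the machine moves the exponent by at most $\gamma\varepsilon/2$. One additional state enlarges this gap to almost the whole interval $[1-\gamma,1]$.

\begin{theorem}\label{thm:undecidable}
There is an absolute constant $S_1$ with the following property. For all rational $\gamma,\theta\in(0,1)$, there is a computable sequence of rational games ${\cal G}_n$, with discount factor $\gamma$, $S_1$ states, and two actions per player, such that for every admissible $Q_0$,
\[
\lambda^*({\cal G}_n)=\lambda^*({\cal G}_n,Q_0)=
\begin{cases}1-\gamma,&\text{if program $n$ halts},\\ 1-\gamma\theta,&\text{otherwise}.\end{cases}
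\]
In particular, it is undecidable whether a given rational game satisfies $\lambda^*({\cal G})>1-\gamma$.
\end{theorem}
\begin{proof}
Apply~\eqref{eq:split} to ${\cal M}_2$, with $\theta_-=\theta_+=\theta$ and
\[
f_2(\xi):=\max\{\xi_2,\ \xi_1-\kappa x_{q_0}\}.
\]
Here $x_{q_0}$ is the corresponding coordinate of $z(\xi)$, and $\kappa>0$ is a rational with $5\kappa C_0\Lambda/\theta\le\gamma/4$. We take a rational $\varepsilon\le\varepsilon_0$ that is small enough for the estimates below. None of the conditions on it depends on $n$ or $Q_0$.

Add a state $\star$ that cannot be entered from the other states. At $\star$, action $a=1$ stays at $\star$, action $a=2$ moves to state $2$, and $b$ has no effect. All rewards at $\star$ equal $(1-\gamma)V_2$. They lie in $[-1,1]$, since $V$ is the value of a game with rewards in $[-1,1]$. Then, $Q^*(\star,a,b)=V_2$, and~\eqref{eq:error-flow} remains valid. This defines ${\cal G}_n$, computably in $n$.

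Extend the definition of $\tilde\Delta$ to $\star$, and put
\[
h_a(\tau):=e^\tau\min_b\tilde\Delta(\tau)(\star,a,b),\qquad Y(\tau):=e^{(1-\gamma\theta)\tau}\val(\tilde\Delta(\tau))(2).
\]
For fixed $a$, the two functions $e^\tau\tilde\Delta(\star,a,b)$ have the same derivative and differ by at most $2$. Hence,
\begin{align}
\frac{dh_1}{d\tau}=\gamma\max\{h_1,h_2\},\qquad \frac{dh_2}{d\tau}=\gamma e^{\gamma\theta\tau}Y.\label{eq:alarm}
\end{align}
Using $V_2-V_0=2+\gamma\theta$ and~\eqref{eq:readout} at state $0$, we obtain, for small $\varepsilon$,
\[
h_a(0)\le\val(\tilde\Delta(0))(0)-\gamma\theta\le C_1\varepsilon(1+5/\theta)-\gamma\theta<0.
\]

\emph{Suppose that program $n$ does not halt.} Then, $\bar A_k=1$ for all $k$. \Cref{lem:start} gives $\kappa|x_{q_0}|\le\gamma/4$, so $\xi_1-\kappa x_{q_0}$ is bounded and at most $-\gamma/2$. As long as $\xi_2\le-\gamma/2$, we therefore have $f_2\le-\gamma/2$, and
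\[
\xi_2(t)\le-3\gamma/4-\gamma t/2.
\]
By continuity, this inequality holds for all $t$. Since $f_2$ is also bounded below, \cref{lem:start} gives $\|\xi(t)\|\le C(1+t)$, with $C$ independent of $n$, $\varepsilon$, and $Q_0$. For small $\varepsilon$,~\eqref{eq:readout} now implies $Y(\tau)<0$ for all $\tau$.

By~\eqref{eq:alarm}, both $h_1$ and $h_2$ remain negative, and thus $|dh_1/d\tau|\le|h_2|$. Since $|Y|=O(1+\tau)$, two integrations give $|h_a|=O((1+\tau)^3e^{\gamma\theta\tau})$. Together with \cref{prop:realization} for the other states, this yields
\[
\spn(\Delta(\tau))=O\big((1+\tau)^3e^{-(1-\gamma\theta)\tau}\big),
\]
uniformly in $Q_0$. As in the proof of \cref{thm:classification}, we also have $e^{(1-\gamma\theta)\tau}\spn(\Delta(\tau))\ge\theta\|\xi\|/2\ge3\gamma\theta/8$. By \cref{prop:exponent}, both exponents equal $1-\gamma\theta$.

\emph{Suppose that program $n$ halts.} Then, $\bar A_k\to\infty$, and $q_k\neq q_0$ for all large $k$. \Cref{lem:start} gives $x_{q_0}(t)\to-\infty$, and hence $f_2\to\infty$ and $\xi_2\to\infty$. Choose $t_0$ with $\xi_2(t_0)\ge1$. From $\dot\xi_2\ge\xi_2+p_2$, we get $\xi_2(t)\ge\frac34e^{t-t_0}$ for $t\ge t_0$. The other coordinates are $O((1+t)e^{t/2})$, so eventually $\|\xi\|=\xi_2$. If $C_1\varepsilon<\theta$, then~\eqref{eq:readout} gives $Y(\tau)\to\infty$.

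By~\eqref{eq:alarm}, $h_2\to\infty$, and $h_1$ becomes positive. From then on, $dh_1/d\tau\ge\gamma h_1$. Therefore, for some $c'>0$ and all large $\tau$,
\[
\tilde\Delta(\tau)(\star,1,1)\ge c'e^{-(1-\gamma)\tau}.
\]
On the other hand, $\|\xi(t)\|=O(e^{Lt})$, so~\eqref{eq:readout} gives
\[
\val(\tilde\Delta(\tau))(0)=O(e^{-(1-\gamma\theta-\gamma\varepsilon L)\tau})=o(e^{-(1-\gamma)\tau}),
\]
where we used $\theta+\varepsilon L<1$. Thus, $\spn(\Delta(\tau))\ge\frac12c'e^{-(1-\gamma)\tau}$ for large $\tau$. By~\eqref{eq:span-contraction} and \cref{prop:exponent}, both exponents equal $1-\gamma$.
\end{proof}

The fast games correspond to the programs that do not halt. Hence, the theorem also limits methods that are allowed to search forever, such as hierarchies of Lyapunov functions or of matrix product bounds.

\begin{corollary}\label{cor:certificates}
Consider any algorithm that receives a rational game $\cal G$ and prints a finite or infinite list of rational lower bounds on $\lambda^*({\cal G})$. For all rational $\gamma,\theta\in(0,1)$, there are infinitely many $n$ such that $\lambda^*({\cal G}_n)=1-\gamma\theta$, but the algorithm never prints a number larger than $1-\gamma$ on ${\cal G}_n$.
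\end{corollary}
\begin{proof}
The set of $n$ for which a number larger than $1-\gamma$ is printed is recursively enumerable. By \cref{thm:undecidable}, it contains only nonhalting programs. If it missed only finitely many of them, then the set of nonhalting programs would be recursively enumerable, which is false.
\end{proof}

\section*{Conclusion}
We have determined how far the transient exponent in the finite-time analysis of minimax Q-learning can be improved under uniform sampling. In a norm, no game allows an improvement for all admissible initial tables. In the span seminorm, for rational games with at least two action pairs, the gain is at most a factor $1/(1-\gamma)$, and the optimal exponents are exactly the $\Sigma_2$ numbers in $[1-\gamma,1]$. No algorithm decides whether a given game allows any gain. Computable switching system certificates remain useful sufficient conditions, but none of them can be exact on all games. The smallest number of states for which this happens remains open.

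\appendices

\section{Proof of \cref{lem:machines}}\label{app:machines}

We use the classical fact that every partial recursive function is computed by a machine with finitely many nonnegative integer counters, unit increments and decrements, and zero tests~\cite{minsky}. Such computations are legal in our sense. An unconditional jump is obtained by testing an unused counter.

Both machines first recover $n$. In round $i=0,1,\ldots$, the machine adds $100^{-n}$ to a reserved counter exactly $100^i$ times and then tests that counter. The tested value is at most $1/99$ for $i<n$ and at least $1$ for $i=n$. Thus, all tests are legal, and the first round with a large value is round $n$. The reserved counter is not used again.

The machine ${\cal M}_2$ then simulates program $n$, emitting zeros throughout. If the program halts, it enters a new instruction that emits one and repeats forever.

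The machine ${\cal M}_1$ works in stages $i=1,2,\ldots$, each consisting of a computation phase and an output phase. The recovery of $n$ belongs to the first computation phase. There are two timer counters, and every instruction increments the currently active one.

In the computation phase of stage $i$, the machine emits zeros and computes integers $N_0,N_1\ge0$ with
\[
r_i=\frac{N_1}{N_0+N_1},\qquad N_0+N_1\ge i.
\]
Let $T_i$ be the value of the active timer at the end of this phase. The other timer, which is zero, now becomes active. The output phase consists of $T_i$ blocks, each with the following steps.
\begin{enumerate}
\item Test the counter holding $N_0$, and move its content to a spare counter in $N_0$ steps.
\item Test the counter holding $N_1$, and move its content to a spare counter in $N_1$ steps.
\item Decrement and test the inactive timer.
\end{enumerate}
The $N_1$ moving steps emit ones, and all other steps emit zeros. Successive blocks move the contents back and forth. The finite control remembers the direction and the active timer. Each block has length $N_0+N_1+3$.

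In each block, the $N_1$ ones come after at least $N_0$ zeros. Hence, the fraction of ones in every initial segment of stage $i$ is at most $r_i$, and $\beta\le\limsup_ir_i$.

Conversely, $T_{i+1}\ge2T_i$, and the time elapsed before the output phase of stage $i$ is $T_1+\cdots+T_i\le2T_i$. At the end of that phase, the overall fraction of ones is therefore at least
\[
\frac{T_iN_1}{T_i(N_0+N_1+3)+2T_i}\ge r_i-\frac5i.
\]
Thus, $\beta\ge\limsup_ir_i$, which completes the proof.

\section{Proof of \cref{lem:tracking}}\label{app:tracking}

Let $H:=1/(1-\gamma)$ and $h:=\alpha d$. Since $1+\gamma H=H$, induction in~\eqref{eq:algorithm} gives $\|Q_k\|\le H$. Each temporal difference therefore has absolute value at most $2H$, and
\[
Q_{k+1}=(1-h)Q_k+hFQ_k+\alpha w_k,
\]
where $(w_k)$ is a martingale difference sequence with ${\mathbb E}[\|w_k\|_2^2]\le4H^2$. Define $Z_0:=0$ and $Z_{k+1}:=(1-h)Z_k+\alpha w_k$. Orthogonality of the increments gives ${\mathbb E}[\|Z_k\|_2^2]\le4H^2\alpha^2/h$, and hence
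\[
{\mathbb E}[\|Z_k\|]\le2H\sqrt{\alpha/d}.
\]
The difference $U_k:=Q_k-Z_k$ satisfies $U_{k+1}=(1-h)U_k+hF(U_k+Z_k)$.

For~\eqref{eq:flow}, variation of constants and Gr\"onwall's inequality give $\|\bar Q\|\le H$. Its speed is thus at most $2H$, and its vector field is $2$-Lipschitz. Consequently,
\[
\|\bar Q((k+1)h)-(1-h)\bar Q(kh)-hF\bar Q(kh)\|\le2Hh^2.
\]
The numbers $D_k:={\mathbb E}[\|U_k-\bar Q(kh)\|]$ therefore satisfy $D_0=0$ and
\[
D_{k+1}\le(1-h/H)D_k+2hH\sqrt{\alpha/d}+2Hh^2.
\]
It follows that $D_k\le2H^2(\sqrt{\alpha/d}+h)\le4H^2\sqrt{\alpha/d}$. Adding the bound on ${\mathbb E}[\|Z_k\|]$ proves the lemma.

\end{document}
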